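# Learning the Deconfounder: Quasi-Polynomial Algorithms for Hidden Populations in Graphical Models of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives algorithms for learning under a hidden confounder when the observed variables interact through unknown graphs, which may change with the confounder's state. We assume bounded degree and conditional probabilities bounded away from zero. We need no bound on treewidth, no decay of correlations and no rank condition.

Suppose that a fraction $\alpha$ of the data follows such a model on $n$ variables and the rest is arbitrary. In time $n^{O(\log(2/\alpha))}$ we build a decoder that, from one sample of that model, recovers all its local mechanisms with total squared error $O(\log(2/\alpha))$. This error is independent of $n$ and is optimal. Under logarithmic separation between the populations, we recover the confounder and every population's model. For Bayesian networks with a known variable order and unknown parents, we learn any mixture of $k$ networks to accuracy $\varepsilon$ in time $n^{O(\log(k/\varepsilon))}$, with no separation. This exponent matches a statistical query lower bound.

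## 1 Introduction

Pooled data often come from several unrecorded populations. The population label then confounds every pair of observed variables, and graphical criteria alone cannot remove its effect. A common proposal is to learn a *deconfounder*, a function of the observations that stands in for the hidden label [2]. Amin's Attribution Projection Calculus [1] claims advantages over do-calculus in high dimension and under unmeasured confounding, provided that deconfounders can be learned. It does not prove that they can.

This paper establishes that premise for sparse graphical models, measures how much of a hidden population can be recovered, and bounds the cost. None of the theorems of [1] is used. There are three main results:

- **Decoding (Theorem 2).** A population of weight $\alpha$ can be recovered up to total squared error $O(\log(2/\alpha))$, whatever the remaining data are. Neither its graph nor a causal order is needed.
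- **Identification (Theorem 3).** If the populations differ by a logarithmic amount in total, their labels, weights and distributions can be recovered to accuracy $\varepsilon$.
- **Density estimation (Theorem 4).** Given only a variable order, every mixture of $k$ sparse positive Bayesian networks can be learned in time $n^{O(\log(k/\varepsilon))}$, even under misspecification.

The central idea is an error-reduction step. From a rough estimate of a population's mechanisms, a convex program produces a good predictor. The predictor's values on $O(\log n)$ samples then give a new estimate. The accuracy of the rough estimate affects only the running time, so the step can be repeated without accumulating error.

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 constructs the decoder. Section 5 treats identification and density estimation, and Section 6 proves lower bounds. Sections 7 and 8 give comparisons and causal applications, and Section 9 concludes.

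## 2 Background and Related Work

### 2.1 Hidden Confounding and Mixtures

Wang and Blei [2] infer a confounder from the dependence among multiple causes. Ogburn et al. [3] show that further assumptions are needed.

The closest work to ours is that of Gordon, Mazaheri, Rabani and Schulman [4]. They identify a mixture of $k$ Bayesian networks on a known bounded-degree graph. They use order $k$ variables that distinguish the populations, and time exponential in $k$. Causal discovery in this setting is studied in [5]. Anandkumar et al. [6] learn mixtures of undirected models under rank conditions, when the union of the graphs has small separators.

### 2.2 Density Estimation Without Separation

For mixtures of binary product distributions, the algorithms of [7] and [8] have exponents $O(k^3)$ and $O(k^2)$. Quasi-polynomial algorithms for spherical Gaussian mixtures appear in [9, 10]. In these models the coordinates are independent within a population. Our subject is unknown, long-range dependence within each population.

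### 2.3 Robust and List-Decodable Learning

A single bounded-degree Markov random field can be learned from clean samples [11]. Small fractions of outliers can be tolerated for Bayesian networks with a known graph [12] and for Ising models under Dobrushin's high-temperature condition [13].

List-decodable learning allows most samples to be outliers [14]. For Gaussian means, squared error $O(\log(1/\alpha))$ is attainable in quasi-polynomial time [15, 16]. To our knowledge, Theorem 2 is the first such guarantee for graphical models with unknown structure at arbitrary constant temperature.

### 2.4 Origins of the Techniques

Alternating between rough estimates and low-degree fitting follows Gatmiry, Kelner and Lee [10]. Bakshi et al. [17] maintain a candidate list while adding one coordinate at a time. Positive semidefinite density models come from [18] and are applied to Gaussian mixtures in [19].

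Lemma 3 is an approximate form of the optimality condition for log-optimal portfolios [20]. The Hellinger robustness of maximum likelihood on convex models is discussed in [21]. Canonical potentials, and conditioning to make sites independent, are classical [22]. Guessing a small sample from one cluster is a standard clustering device [23].

## 3 Network Models and Problem Formulation

### 3.1 Network Structure

Observations lie in $\Sigma^n$, where $n\ge2$ and $|\Sigma|=b\ge2$. Fix $\Delta\ge1$ and $0<\beta\le1/b$. The letters $C,c$ denote positive constants that depend only on $\Delta$ and $\beta$ and may change between occurrences. Running times are expected times with unit-cost real arithmetic.

For nonnegative vectors, let $H(a,a')=\|\sqrt a-\sqrt{a'}\|_2$. On distributions, this Hellinger distance bounds the total variation distance $\mathrm{TV}$ from above.

**Definition 3.1 (Local Kernel).** A local kernel at $i$ assigns to each $x$ a distribution $g_i(\cdot\mid x)$ on $\Sigma$. Its entries are at least $\beta$, and it depends on at most $\Delta$ coordinates, all different from $i$. It is *ordered* if those coordinates precede $i$.

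**Definition 3.2 (Model Classes).**

- $\mathcal M$ consists of the positive distributions $p$ whose full conditionals $p_i(\cdot\mid x)=p(\cdot\mid x_{-i})$ are local kernels.
- $\mathcal B$ consists of the distributions $p(x)=\prod_i p_i(x_i\mid x)$ with ordered local kernels $p_i$.

In either class we call the $p_i$ the *mechanisms* of $p$. The learner does not know which coordinates they depend on.

The class $\mathcal M$ covers bounded-degree Ising models with any fixed bound on couplings and fields. It also covers Bayesian networks in an unknown order. Indeed, if such a network has in-degree and out-degree at most $\Delta$ and entries at least $\beta$, it belongs to $\mathcal M$ with parameters $\Delta^2+\Delta$ and $\beta^{\Delta+1}$. In $\mathcal B$, the out-degree is unrestricted.

### 3.2 Problem Formulation

**Definition 3.3 (Mechanism Distance).** For two families of kernels, set
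$$\rho_i(p,q)=\max_x H\big(p_i(\cdot\mid x),q_i(\cdot\mid x)\big),\qquad \rho(p,q)^2=\sum_i\rho_i(p,q)^2 .$$

This is a metric. For Ising models in $\mathcal M$, it is comparable to the Euclidean distance between parameter vectors.

Put $\gamma=\beta^{2\Delta}$ and $\kappa=\gamma/1000$. In either class, every assignment to at most $2\Delta$ coordinates has probability at least $\gamma$. In $\mathcal M$, this remains true after conditioning on other coordinates.

**Definition 3.4 (Presence).** A model $p$ is *$\alpha$-present* in a distribution $P$, with error $\tau\le\kappa$, if $P\ge\alpha p'$ pointwise for some distribution $p'$ with $\mathrm{TV}(p,p')\le\tau$.

The learner receives independent samples from $P$. If $P=\sum_j w_jp^j$ is a mixture, then $p^j$ is $w_j$-present with error zero. Presence is preserved by taking marginals.

### 3.3 Mathematical Representation

Fix a symbol $0\in\Sigma$, and let $x^S$ equal $x$ on $S$ and $0$ elsewhere. For $p\in\mathcal M$, Möbius inversion gives $\log p=\mathrm{const}+\sum_{T\ne\emptyset}\theta_T$, where for any $i\in T$,
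$$\theta_T(x)=\sum_{S\subseteq T\setminus\{i\}}(-1)^{|T|-1-|S|}\log\frac{p_i(x_i\mid x^S)}{p_i(0\mid x^S)}.\tag{1}$$
This sum vanishes unless $p_i$ depends on every coordinate of $T\setminus\{i\}$. Let $G_p$ join two nodes when they lie in a common $T$ with $\theta_T\ne0$. Then $G_p$ has degree at most $\Delta$, and $p$ is Markov with respect to it.

We call our candidate models *templates*. For $\mathcal B$, a template is a member of $\mathcal B$. For $\mathcal M$, it is a distribution, specified by its potentials, that satisfies the definition of $\mathcal M$ with a constant $\beta_0\le\beta$ in place of $\beta$. The next lemma fixes $\beta_0$. We never compute a template's global normalizing constant.

**Lemma 1 (Symmetrization).** From any local kernels $g=(g_i)$, one can compute in polynomial time a template $q$ with $\rho(p,q)\le C\rho(p,g)$ for every $p\in\mathcal M$.

*Proof.* Define $\theta_T^i$ by (1) with $g_i$ in place of $p_i$. Keep $T$ if, for every $i\in T$, the kernel $g_i$ depends on every coordinate of $T\setminus\{i\}$. Set $\hat\theta_T=\theta_T^{\min T}$ for kept sets and $\hat\theta_T=0$ otherwise, and let $q\propto\exp\sum_T\hat\theta_T$.

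The kept sets containing $i$ number at most $2^\Delta$ and cover at most $\Delta$ other nodes. Also $|\hat\theta_T|\le C$. Thus $q$ is a template for some $\beta_0=\beta_0(\Delta,\beta)$.

Whether or not $T$ is kept, $\hat\theta_T=\theta_T^i$ for some $i\in T$. If $\theta^i_T\ne\theta_T$, then $T\setminus\{i\}$ is contained in the set of coordinates used by $p_i$ or in the set used by $g_i$. There are at most $2^{\Delta+1}$ such sets for each $i$, and (1) bounds each difference by $C\rho_i(p,g)$. Hence
$$\sum_T\|\hat\theta_T-\theta_T\|_\infty^2\le C\rho(p,g)^2.$$
Finally, $\rho_i(p,q)\le C\sum_{T\ni i}\|\hat\theta_T-\theta_T\|_\infty$. This sum has at most $2^{\Delta+1}$ nonzero terms, and each has $|T|\le\Delta+1$. Square and sum over $i$. ∎

**Lemma 2 (Block Distance).** For $p\in\mathcal M$, a template $q$ and $J\subseteq[n]$, the conditional laws of $x_J$ given any value of $x_{J^c}$ are within Hellinger distance $C\sum_{i\in J}\rho_i(p,q)$.

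*Proof.* Changing $x_i$ changes the logarithm of the ratio of the two laws by at most $C\rho_i$. Both laws have mass one, so this logarithm is somewhere nonnegative and somewhere nonpositive. Its absolute value is therefore at most $\omega=C\sum_{i\in J}\rho_i$. Now use $|\sqrt a-\sqrt{a'}|\le\frac\omega2\max(\sqrt a,\sqrt{a'})$, valid when $|\log(a/a')|\le\omega$. ∎

## 4 The Decoding Framework

### 4.1 Convex Fitting

We use the standard guarantee for projected stochastic gradient descent [24]. Consider a convex function on a convex domain of diameter $R$, with unbiased gradient estimates of norm at most $G$. The average of $T$ iterates has expected excess value $O(RG/\sqrt T)$.

**Lemma 3 (Likelihood Domination).** Let $\mathcal K\subset\mathbb R^N$ be compact and convex, with efficient Euclidean projection. Let
$$f_a(x)=f_0+\langle a,\Phi(x)\rangle,\qquad \ell(a)=\ell_0+\langle a,\mathbb E\Psi\rangle,$$
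where $\Phi$ can be evaluated and $\Psi$ can be sampled. Suppose that $\|a\|,\|\Phi\|,\|\Psi\|\le M$ and $1/M\le f_a\le M$ for $a\in\mathcal K$. For $\eta,\delta\in(0,1]$, one can find $\hat a\in\mathcal K$ in $\mathrm{poly}(N,M,1/\eta,1/\delta)$ steps such that, with probability at least $1-\delta$,
$$\mathbb E_P[f_a/f_{\hat a}]+\ell(\hat a)\le1+\ell(a)+\eta\qquad\text{for all }a\in\mathcal K .$$

*Proof.* The function $F(a)=\ell(a)-\mathbb E_P\log f_a$ is convex, with stochastic gradients of norm at most $M+M^2$. Put $\xi=\eta/(2M^4)$. Gradient descent and Markov's inequality give $F(\hat a)\le\min F+\eta\xi/2$ with probability at least $1-\delta$.

Let $v=f_a/f_{\hat a}-1\in[-1,M^2]$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$-\eta\xi/2\le F\big(\hat a+\xi(a-\hat a)\big)-F(\hat a)\le\xi\big(\ell(a)-\ell(\hat a)-\mathbb E_Pv\big)+\xi^2M^4 .$$
Divide by $\xi$ and rearrange. ∎

### 4.2 Low-Degree Representation

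A *window* is a set $I\subseteq[n]$. We write $y=x_I$ and $u=x_{I^c}$.

**Definition 4.1 (Discrepancy).** Conditional laws $p(y\mid u)$ and $q(y\mid u)$ have *discrepancy at most $W$* if $I$ can be split into an ordered sequence of blocks $J$ with the following properties. Here $p_J,q_J$ are the laws of $y_J$ given $u$ and the earlier blocks.

1. Together, $p_J$ and $q_J$ involve at most $(2\Delta+1)|J|$ coordinates.
2. $q_J\ge\beta_0^{|J|}$.
3. $\sum_J4^{|J|}\max_x H(p_J,q_J)^2\le W$.

Let $\phi_d(x)$ be the vector of all indicators $\mathbf 1\{x_T=a\}$ with $|T|\le(2\Delta+1)d$. Its dimension is at most $n^{Cd}$.

**Lemma 4 (Square-Root Expansion).** There is a constant $C_0$ such that the following holds. If $p,q$ have discrepancy at most $W$ and $d\ge1$, there is a function $f=\langle v,\phi_d\rangle$ with $\|v\|^2\le n^{C_0d}$ and
$$\sum_y\Big(f(x)\sqrt{q(y\mid u)}-\sqrt{p(y\mid u)}\Big)^2\le4^{-d}e^{2W}\qquad\text{for every }u .$$

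*Proof.* Put $g_J=\sqrt{p_J/q_J}-1$, and expand
$$F(z)=\prod_J\big(1+z^{|J|}g_J\big)=\sum_mz^mF_m .$$
Then $F(1)=\sqrt{p/q}$. Fix $u$ and draw $y$ from $q$. Given the earlier blocks, write $h=H(p_J,q_J)^2$. Then $\mathbb Eg_J=-h/2$ and $\mathbb Eg_J^2=h$. For $|z|=2$, the conditional expectation of $|1+z^{|J|}g_J|^2$ is thus at most $1+2\cdot4^{|J|}h$.

Integrating the blocks from last to first gives $\mathbb E|F(z)|^2\le e^{2W}$. Averaging over the circle $|z|=2$ gives $\sum_m4^m\mathbb EF_m^2\le e^{2W}$. So $f=\sum_{m\le d}F_m$ is within $\sum_{m>d}2^{-m}e^W=2^{-d}e^W$ of $F(1)$ in $L^2(q)$.

The function $f$ is a sum of at most $(n+1)^d$ products of the $g_J$. Each product involves at most $(2\Delta+1)d$ coordinates and is bounded by $\beta_0^{-d/2}$. This gives the bound on $v$. ∎

The proof uses only one-step conditional expectations, so long-range correlations do not affect it.

### 4.3 From Templates to Predictions

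Let $\mathcal L$ be a list of $L$ positive conditional laws $q(y\mid u)$ whose prefix probabilities $q(y_{\le i}\mid u)$ are computable in polynomial time. Let $\nu$ be their average. Consider the unnormalized laws
$$Q_A(y\mid u)=\eta\,\nu(y\mid u)+\sum_{q\in\mathcal L}q(y\mid u)\,\phi_d(x)^{\!\top}A_q\,\phi_d(x),\tag{2}$$
where the matrices $A_q$ are positive semidefinite and $\sum_q\operatorname{tr}A_q\le n^{C_0d}$. Write $|Q_A|_u=\sum_yQ_A(y\mid u)$.

The ratio $f_A=Q_A/\nu$ is affine in $A$ and lies in $[\eta,Ln^{Cd}]$. The quantity $\ell(A)=\mathbb E_P|Q_A|_u$ is the mean of $f_A$ when $u\sim P$ and $y\sim\nu(\cdot\mid u)$. Lemma 3 therefore finds $\hat Q$ of the form (2), in time $\mathrm{poly}(L,n^d,1/\eta,1/\delta)$, such that with probability at least $1-\delta$,
$$\mathbb E_P\big[Q_A/\hat Q+|\hat Q|_u\big]\le1+\mathbb E_P|Q_A|_u+\eta\qquad\text{for all feasible }A.\tag{3}$$

Let $Q=\hat Q/|\hat Q|_u$. Given $u$ and any prefix of $y$, we can sample from $Q$ by rejection from $\nu$, using at most $Ln^{Cd}/\eta$ trials on average.

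For the rest of the paper, put
$$D=2\log\frac{196}{\alpha^2\kappa^4}+2\le C\log\frac2\alpha .$$

**Lemma 5 (Prediction).** There is a randomized procedure that, given $\mathcal L$, $W$ and $x$, runs in time $(Ln^{W+1})^C$ and outputs vectors $v_i\in[0,1]^\Sigma$ for $i\in I$. Suppose that $p$ is $\alpha$-present and that $p(y\mid u)$ has discrepancy at most $W$ from some member of $\mathcal L$. Then, with probability at least $1-9\kappa$ over $x\sim p$ and the procedure's randomness,
$$\sum_{i\in I}\Big\|v_i-\sqrt{p(\cdot\mid u,y_{<i})}\Big\|^2\le D.\tag{4}$$

*Proof.* Choose $1\le d\le C(W+1)$ with $4^{-d}e^{2W}\le\kappa$. Fit (2) on fresh samples with $\eta=1$ and $\delta=\kappa$, and suppose that (3) holds.

Let $q\in\mathcal L$ be the assumed member, and take $f$ from Lemma 4. Then $Q^*=\nu+qf^2$ is feasible and $|Q^*|_u\le5$. Hence $\mathbb E_P[Q^*/\hat Q+|\hat Q|_u]\le7$. We use three events for $x\sim p$.

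First, presence and Markov's inequality show that $Q^*/\hat Q$ and $|\hat Q|_u$ are both at most $7/(\alpha\kappa)$, except with probability $2\kappa$.

Second, $Q^*<p(y\mid u)/4$ implies $(f\sqrt q-\sqrt p)^2\ge p/4$. By Lemma 4, this has probability at most $4\kappa$. Outside these two exceptional events,
$$\frac{p(y\mid u)}{Q(y\mid u)}\le\frac{196}{\alpha^2\kappa^2}.$$

Third, let $h_i=H\big(p(\cdot\mid u,y_{<i}),Q(\cdot\mid u,y_{<i})\big)^2$. Given $u$ and $y_{<i}$, the square root of the $i$-th factor of $Q/p$ has mean $1-h_i/2\le e^{-h_i/2}$. Therefore
$$\mathbb E_p\left[\sqrt{\frac{Q(y\mid u)}{p(y\mid u)}}\;e^{\sum_ih_i/2}\right]\le1 .$$
The integrand is at most $1/\kappa$, except with probability $\kappa$. Combining the bounds gives $\sum_ih_i\le\log\big(196/(\alpha^2\kappa^4)\big)$.

Let $v_i$ be the square root of the empirical law of $\lceil nb/\kappa\rceil$ draws from $Q(\cdot\mid u,y_{<i})$. The total squared sampling error has mean at most $\kappa$, so it exceeds $1$ with probability at most $\kappa$. The inequality $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ now gives (4). The failure probabilities sum to $9\kappa$. ∎

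The error $D$ depends on neither $W$ nor $L$. This is what permits iteration.

### 4.4 From Predictions to Mechanisms

**Lemma 6 (Extraction).** Let $p$ belong to $\mathcal M$ or $\mathcal B$ and be $\alpha$-present, and let $E\ge1$. Suppose that a randomized predictor maps $x\sim p$ to vectors $v_i$ such that
$$\sum_i\big\|v_i-\sqrt{p_i(\cdot\mid x)}\big\|^2\le E$$
with probability at least $1-\gamma/4$. Then $n^{C\log(2/\alpha)}\log(2/\delta)$ calls to the predictor produce a list of at most that many templates. With probability at least $1-\delta$, one of them satisfies $\rho(p,q)^2\le CE$.

*Proof.* One trial draws $t=\lceil C\log n\rceil$ samples $x^1,\dots,x^t$ from $P$ and runs the predictor independently on each. For each $i$, it finds a local kernel $g_i$ that minimizes
$$e_i(g)=\sum_{m=1}^t\big\|v_i^m-\sqrt{g(\cdot\mid x^m)}\big\|^2$$
to within $t/n$. Enumerating the coordinate sets and searching a grid takes polynomial time. For $\mathcal B$, use ordered kernels and output $g$. For $\mathcal M$, output the template from Lemma 1.

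Take $p'$ from Definition 3.4. Let $r$ be the joint law of $x\sim p'$ and its prediction, conditioned on prediction error at most $E$. The conditioning event has probability at least $1-\gamma/4-\kappa\ge1/2$. So the law of one sample from $P$ and its prediction dominates $(\alpha/2)r$.

The $x$-marginal of $r$ is within total variation $\gamma/4+2\kappa\le\gamma/2$ of $p$. Under $r$, each assignment to at most $2\Delta$ coordinates thus has probability at least $\gamma/2$. By Chernoff's bound, $t$ draws from $r$ contain every such assignment at least $\gamma t/4$ times, with probability at least $1/2$.

Consequently, with probability at least $\frac12(\alpha/2)^t$, a trial has this coverage property and all $t$ prediction errors are at most $E$. The kernels $g_i$ and $p_i$ together depend on at most $2\Delta$ coordinates, so in that case
$$\frac{\gamma t}4\rho_i(p,g)^2\le\sum_mH\big(g_i(\cdot\mid x^m),p_i(\cdot\mid x^m)\big)^2\le2e_i(g_i)+2e_i(p_i)\le4e_i(p_i)+\frac{2t}n .$$
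Summing over $i$ gives $\rho(p,g)^2\le24E/\gamma$. Run $\lceil2(2/\alpha)^t\log(1/\delta)\rceil$ trials, and note that $(2/\alpha)^t\le n^{C\log(2/\alpha)}$. ∎

### 4.5 Iterating the Error Reduction

**Theorem 1 (Candidate Lists).** For either class, there is an algorithm that runs in time $n^{C\log(2/\alpha)}\log^C(2/\delta)$ and outputs a list of templates. For each fixed $\alpha$-present $p$ in the class, with probability at least $1-\delta$ the list contains $q$ with $\rho(p,q)^2\le C\log(2/\alpha)$.

*Proof.* Both constructions have at most $n+1$ rounds. Each round applies Lemma 6 with failure probability $\delta/(n+1)$ and then discards the previous list.

**The class $\mathcal B$.** We maintain a list for the first $m$ variables that contains a template with $\rho^2\le C_1D$, starting from $m=0$. Append a uniform kernel at $m+1$ to each template. This raises $\rho^2$ by at most $2$.

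Work with the marginals on the first $m+1$ variables, with $u$ empty and singleton blocks. The discrepancy is at most $4(C_1D+2)$. Lemma 5 gives a predictor with error $D$, and Lemma 6 gives a new list with $\rho^2\le CD$. The last constant does not depend on $C_1$, so we take it as $C_1$.

**The class $\mathcal M$.** Put $s_0=1/(64\Delta^2)$. We first prove the following claim.

*Claim.* Let $c/n\le s\le s_0$, and suppose that a list of $L$ templates contains $q$ with $\rho(p,q)^2\le B/s$. Then there is a predictor, running in time $(Ln^{B+1})^C$, that meets the hypothesis of Lemma 6 with $E=CD/s$. This constant $C$ does not depend on $B$.

*Step 1: one random window.* Put each node in $I$ independently with probability $s$. Take as blocks the connected components of $G_p\cup G_q$ restricted to $I$, and let $J_i$ be the block containing $i$.

A connected set of size $m$ containing $i$ can be traversed by a walk of length $2(m-1)$ from $i$. There are thus at most $(2\Delta)^{2(m-1)}$ such sets, and
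$$\mathbb E\big[8^{|J_i|}\mid i\in I\big]\le\sum_{m\ge1}8^m(4\Delta^2s)^{m-1}\le16.\tag{5}$$

Given $u$, the blocks are independent under both $p$ and $q$. Conditions 1 and 2 of Definition 4.1 hold. By Lemma 2, Cauchy–Schwarz and (5),
$$\mathbb E\sum_J4^{|J|}\max_xH(p_J,q_J)^2\le C\,\mathbb E\sum_{i\in I}8^{|J_i|}\rho_i(p,q)^2\le Cs\,\rho(p,q)^2\le CB .$$
So the discrepancy is at most $W=CB/\kappa$, except with probability $\kappa$.

By (5), no block is larger than $m_0=\lceil\log_8(16n/\kappa)\rceil$, except with probability $\kappa$. For this window, ignore every template whose own graph has a component larger than $m_0$ inside $I$. The remaining conditional laws have prefix probabilities computable in polynomial time. Run Lemma 5 on them, or output zeros if none remain.

Let $\mathcal E_x$ be the event, over the window and all other internal randomness, that (4) fails. We have shown that $\mathbb E_{x\sim p}\Pr(\mathcal E_x)\le11\kappa$.

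*Step 2: most nodes are usually predicted well.* Except with probability $220\kappa$ over $x$, we have $\Pr(\mathcal E_x)\le1/20$. Fix such an $x$. The variables $(\mathbf 1\{i\in I\}-s)/\sqrt{s(1-s)}$ are orthonormal. Bessel's inequality, applied to the indicator of $\mathcal E_x$, gives
$$\frac s{1-s}\sum_i\big(\Pr(\mathcal E_x\mid i\in I)-\Pr(\mathcal E_x)\big)^2\le1 .$$
Hence at most $400/s$ nodes have $\Pr(\mathcal E_x\mid i\in I)>1/10$. Call these nodes exceptional.

Let $\mathcal I_i$ be the event that $I$ contains no $G_p$-neighbor of $i$. On this event, $p(\cdot\mid u,y_{<i})=p_i(\cdot\mid x)$. Define
$$a_i=\mathbb E\Big[\big\|v_i-\sqrt{p_i(\cdot\mid x)}\big\|^2\,\mathbf 1_{\mathcal I_i\setminus\mathcal E_x}\ \Big|\ i\in I\Big].$$
By (4), $s\sum_ia_i\le D$. Suppose that $i$ is not exceptional. Given $i\in I$, Markov's inequality shows that its squared error is at most $10a_i$ with probability at least $1-\frac1{10}-\Delta s-\frac1{10}\ge\frac34$.

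*Step 3: medians.* Repeat Step 1 independently $\lceil Cs^{-1}\log n\rceil$ times on the same $x$. For each $i$, output the coordinatewise median of $v_i$ over the windows containing $i$, or zero if there are none.

By Chernoff's bound, except with probability $\kappa$, every non-exceptional node has squared error at most $10a_i$ in a strict majority of its windows. Its median then has squared error at most $10ba_i$. An exceptional node has squared error at most $b$. The total is at most $(10bD+400b)/s$, and the overall failure probability is at most $221\kappa\le\gamma/4$. This proves the claim.

*Step 4: doubling.* By the claim and Lemma 6, a list with error $B/s$ yields a list with error $C_1D/s$, where $C_1\ge1$ does not depend on $B$. Take $B=2C_1D$. The output at density $s$ is then a valid input at density $2s$.

Start with $s=s_02^{-\lceil\log_2n\rceil}$ and the uniform template, for which $\rho^2\le2n\le B/s$. Double $s$ until it equals $s_0$. The final error is at most $C_1D/s_0$. Since $B\le C\log(2/\alpha)$, every round has the stated cost. ∎

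### 4.6 The Decoder

The list in Theorem 1 is long. We now use a single observation to choose from it. Put $\chi=(2\Delta+1)^3$ and define the score
$$\Lambda_q(x)=\prod_iq_i(x_i\mid x)^{1/(2\chi)}.$$

**Lemma 7 (Score Comparison).** For $p\in\mathcal M$ and any template $q$,
$$\mathbb E_p[\Lambda_q/\Lambda_p]\le e^{-c\rho(p,q)^2},\qquad\mathbb E_p[\Lambda_p/\Lambda_q]\le e^{C\rho(p,q)^2}.$$

*Proof.* Color the nodes greedily with $\chi$ colors, so that nodes of the same color are at distance at least $4$ in $G_p\cup G_q$. For one color, the closed neighborhoods of its nodes are disjoint and nonadjacent. Under $p$, they are independent given all other coordinates.

The factor $\sqrt{q_i/p_i}$ is a function of the closed neighborhood of $i$. Its conditional mean is $1-\frac12\mathbb E\,H(p_i,q_i)^2\le1-\frac12\gamma\rho_i^2$. The conditional mean of $\sqrt{p_i/q_i}$ is at most
$$\max_x\Big(\sum_a\frac{p_i(a\mid x)^2}{q_i(a\mid x)}\Big)^{1/2}\le\big(1+4\rho_i^2/\beta_0\big)^{1/2}.$$
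Multiply within each color, and apply Hölder's inequality across the $\chi$ colors. ∎

**Theorem 2 (Single-Sample Decoding).** Given $\alpha$, $\delta_0$ and samples from an arbitrary $P$, one can construct a randomized map $\mathrm{Dec}$ from $\Sigma^n$ to templates. Construction and evaluation take time $n^{C\log(2/\alpha)}\mathrm{poly}(1/\delta_0)$.

Fix $p\in\mathcal M$ that is $\alpha$-present with error $\tau$. With probability at least $1-\delta_0$ over the construction,
$$\Pr_{x\sim p}\Big[\rho\big(p,\mathrm{Dec}(x)\big)^2>C\log\frac2{\alpha\delta}\Big]\le\delta+\tau\qquad\text{for all }\delta\in(0,1).$$
In particular, decoding $\lceil6/\alpha\rceil$ fresh samples from $P$ gives a list that contains $q$ with $\rho(p,q)^2\le C\log(2/\alpha)$, with probability at least $0.95-\delta_0$.

*Proof.* Run Theorem 1 with failure probability $\delta_0/2$. Suppose that its list, of length $L$, contains $q^*$ with $\rho(p,q^*)^2\le CD$.

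For weights $\pi$ on the list, write $\Lambda_\pi=\sum_q\pi_q\Lambda_q$. Apply Lemma 3 to $f_\pi=\Lambda_\pi/\sum_q\Lambda_q$, over probability vectors with all $\pi_q\ge1/(2L)$. Use $\ell=0$, $\eta=1$ and failure probability $\delta_0/2$. Comparing the output $\pi$ with a vector that gives $q^*$ weight at least $1/2$ yields
$$\mathbb E_P[\Lambda_{q^*}/\Lambda_\pi]\le4 .$$
Let $\mathrm{Dec}(x)=q$ with probability $\pi_q\Lambda_q(x)/\Lambda_\pi(x)$.

Call $q$ far if $\rho(p,q)^2>R$. By presence, Lemma 7 and Markov's inequality, the following hold together for $x\sim p$, except with probability $\tau+3\delta/4$:
$$\frac{\Lambda_{q^*}}{\Lambda_\pi}\le\frac{16}{\alpha\delta},\qquad\frac{\Lambda_p}{\Lambda_{q^*}}\le\frac{4e^{CD}}\delta,\qquad\sum_{q\text{ far}}\pi_q\frac{\Lambda_q}{\Lambda_p}\le\frac{4e^{-cR}}\delta .$$
The product of the left sides is the probability that $\mathrm{Dec}(x)$ is far. It is at most $\delta/4$ when $R=C\log(2/(\alpha\delta))$ with $C$ large enough.

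For the last assertion, take $\delta=1/4$. One sample from $P$ succeeds with probability at least $\alpha(3/4-2\kappa)\ge\alpha/2$. All the samples fail with probability at most $e^{-3}<0.05$. ∎

This theorem requires no separation. In any mixture of $k$ members of $\mathcal M$, the populations of weight below $\delta/k$ have total weight at most $\delta$. Taking $\alpha=\delta/k$, all but a $2\delta$ fraction of individuals are assigned their own population's mechanisms, up to total squared error $O(\log(2k/\delta))$.

## 5 Framework Extensions

### 5.1 Identification of the Confounder

**Theorem 3 (Logarithmic Separation).** Let $0<\varepsilon\le1/2$, and let $P=\sum_{j=1}^kw_jp^j$ with $p^j\in\mathcal M$ and $w_j\ge\alpha$. Suppose that, for a sufficiently large constant $C$,
$$\rho(p^j,p^l)^2\ge C\log\frac n{\alpha\varepsilon}\qquad(j\ne l).$$
In time $n^{C\log(2/\alpha)}\mathrm{poly}(1/\varepsilon)$, with probability at least $0.9$, one can find $k$ and, up to relabeling:

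1. templates $q^j$ with $H(p^j,q^j)\le\varepsilon$;
2. weights with $\sum_j|\hat w_j-w_j|\le\varepsilon$;
3. a classifier that finds the population of a new sample with error probability at most $\varepsilon$.

*Proof.* Build the decoder with $\delta_0=\alpha/100$. Since $k\le1/\alpha$, it works for all populations with probability at least $0.99$.

Decode $N=\mathrm{poly}(n/(\alpha\varepsilon))$ fresh samples, and apply Theorem 2 with $\delta=1/(100N)$. With probability at least $0.99$, every decoded template is within distance $r=\sqrt{C\log(N/\alpha)}$ of its sample's population. The populations are more than $4r$ apart. Linking two samples when their templates are within $2r$ therefore gives exactly the true partition. A new sample is classified by the same rule.

It remains to analyze estimation on the true groups. With probability at least $0.99$, each has at least $\alpha N/2$ samples and their frequencies satisfy item 2. Within group $j$, choose for each $i$ a local kernel $g_i$ that minimizes, to within $1/N$, the empirical mean of
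$$\sum_a\big(g_i(a\mid x)-\mathbf 1\{x_i=a\}\big)^2.$$
Its population excess loss is $\mathbb E\|g_i-p_i^j\|^2\ge c\,\rho_i(p^j,g)^2$.

The loss is a linear function, with bounded coefficients, of a marginal on at most $\Delta+1$ coordinates. By Hoeffding's inequality, with probability at least $0.99$, all these marginals in all groups have empirical error at most $C\sqrt{\log(n/\alpha)/(\alpha N)}$. A sufficiently large polynomial $N$ thus gives $\rho_i(p^j,g)\le c\varepsilon/n$ for all $i$ and $j$. Lemma 1, followed by Lemma 2 with $J=[n]$, gives item 1. ∎

The classifier is a deconfounder computed from the observed variables. Any two populations need only differ noticeably in logarithmically many mechanisms, and those mechanisms may vary from pair to pair.

### 5.2 Learning Without Separation

**Theorem 4 (Mixtures of Bayesian Networks).** Let $P$ be any distribution on $\Sigma^n$, and let $\mathrm{OPT}$ be the minimum of $H(P,\mu)$ over mixtures $\mu$ of $k$ members of $\mathcal B$. For $0<\varepsilon\le1/2$, one can find in time $n^{C\log(k/\varepsilon)}$ a distribution $Q$ such that, with probability at least $0.9$,
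$$H(P,Q)\le C\cdot\mathrm{OPT}+\varepsilon .$$
Within the same time bound, $Q$ can be evaluated up to normalization and sampled conditionally on any prefix.

*Proof.* Put $\zeta=\varepsilon/10$ and $\alpha=\zeta^2/(8k)$. Run Theorem 1 with failure probability $1/(20k)$. Fit (2) on its list with $u$ empty, $\eta=\zeta^2$, $d=\lceil C\log(k/\varepsilon)\rceil$ and failure probability $1/20$. Output the normalized fit $Q$.

Let $\mu=\sum_jw_jp^j$ attain $\mathrm{OPT}$, and let $U=\{x:P(x)<\mu(x)/4\}$. Then $\mu(U)\le4\,\mathrm{OPT}^2$. Call $j$ good if $w_j\ge\zeta^2/k$ and $p^j(U)\le\kappa$. The other indices have total weight at most $\zeta^2+4\,\mathrm{OPT}^2/\kappa$.

For good $j$, we have $P\ge(w_j/8)\,p^j(\cdot\mid U^c)$, so $p^j$ is $\alpha$-present. With probability at least $0.95$, the list contains for every good $j$ a template $q^j$ of discrepancy at most $4\rho(p^j,q^j)^2\le C\log(k/\varepsilon)$. By our choice of $d$, Lemma 4 gives $f_j$ with $\|f_j\sqrt{q^j}-\sqrt{p^j}\|\le\zeta$.

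The function
$$Q^*=\eta\nu+\sum_{j\text{ good}}w_jq^jf_j^2$$
is feasible in (2). At each $x$, regard $\sqrt{Q^*}$ and $\sqrt\mu$ as Euclidean norms of vectors indexed by the summands. The reverse triangle inequality gives
$$H(Q^*,\mu)^2\le\eta+\zeta^2+\sum_{j\text{ not good}}w_j\le3\zeta^2+4\,\mathrm{OPT}^2/\kappa .$$
Thus $H(P,Q^*)\le2\zeta+C\cdot\mathrm{OPT}$.

Let $S=\sqrt{PQ^*}$, and write $|\cdot|$ for total mass. By (3),
$$H(S,\hat Q)^2\le\sum_x\frac{(S-\hat Q)^2}{\hat Q}=\mathbb E_P\frac{Q^*}{\hat Q}+|\hat Q|-2|S|\le1+|Q^*|-2|S|+\eta=H(P,Q^*)^2+\eta .$$
Since $S$ lies pointwise between $P$ and $Q^*$, we also have $H(P,S)\le H(P,Q^*)$. Hence $H(P,\hat Q)\le2H(P,Q^*)+\zeta$.

Normalization moves $\sqrt{\hat Q}$ by $\big|\|\sqrt{\hat Q}\|-1\big|\le H(P,\hat Q)$. Therefore
$$H(P,Q)\le4H(P,Q^*)+2\zeta\le C\cdot\mathrm{OPT}+\varepsilon. \qquad ∎$$

Each of the $k$ networks may have its own graph, with arbitrary out-degree and treewidth.

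## 6 Theoretical Verification

### 6.1 Optimality of the Guarantees

**Theorem 5 (Lower Bounds).** Let $\Sigma=\{\pm1\}$ and $\beta\le1/4$.

1. For $\alpha\le1/2$ and $n$ large, no decoder attains squared error $c\log(1/\alpha)$ with probability $1/2$ for every $\alpha$-present model.
2. Theorem 3 is false if its separation constant is sufficiently small.
3. Let $k=2^{m-1}$, $2\le m\le\sqrt n$ and $\varepsilon=c/k$. Every statistical query algorithm for Theorem 4 needs $n^{\Omega(\log(k/\varepsilon))}$ queries or tolerance $n^{-\Omega(\log(k/\varepsilon))}$, even when $\mathrm{OPT}=0$.

*Proof.* (1) Let $P$ be uniform and $m=\lfloor\log_{3/2}(1/\alpha)\rfloor$. For $|S|=m$, let $p^S$ be the product distribution with $\Pr(x_i=1)=3/4$ on $S$ and $1/2$ elsewhere. Then $P\ge\alpha p^S$.

Disjoint sets give models at squared distance $\Omega(m)$, so a single output is successful for at most one of them. Success with probability $1/2$ under $p^S$ implies success with probability $\alpha/2$ under $P$. This is impossible for more than $2/\alpha$ disjoint sets.

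(2) Give each coordinate one of eight equally spaced probabilities in $[1/4,3/4]$. A Hamming ball of radius $n/4$ contains at most $2^n8^{n/4}$ such parameter vectors. For $n\ge4$, greedy packing therefore gives $k=2^n+1$ product distributions with pairwise $\rho^2\ge cn$.

They satisfy a linear relation $\sum_jv_jp^j=0$ with $\max_j|v_j|=1$, and necessarily $\sum_jv_j=0$. The two weight vectors $(1\pm v_j/2)/k$ give the same $P$ but differ by $1/k$ in some entry. Take $\alpha=1/(2k)$, $\varepsilon=1/(4k)$ and $n$ large. Then $\log(n/(\alpha\varepsilon))=O(n)$, and no output is correct for both mixtures.

(3) We use the parity argument of [25]. For $|S|=m$, average the distributions $2^{-n}\prod_{i\in S}(1+\sigma_ix_i/2)$ over signs with $\prod_i\sigma_i=1$. The result is
$$\mu_S(x)=2^{-n}\Big(1+2^{-m}\prod_{i\in S}x_i\Big).$$
Distinct sets give distributions at distance $\Omega(1/k)$, so a successful learner determines $S$. By Parseval's identity, a query with values in $[-1,1]$ and tolerance $\xi$ distinguishes at most $\xi^{-2}$ of the $\mu_S$ from the uniform distribution. Hence $\Omega\big(\xi^2\binom nm\big)$ queries are needed. ∎

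### 6.2 Limitations

1. **Constants.** The exponents grow rapidly with $\Delta$ and $1/\beta$. The algorithms are not intended for direct use.
2. **Positivity.** Deterministic mechanisms are excluded. Lemma 6 needs every local configuration to occur in a small sample.
3. **Unknown order without separation.** Here we recover mechanisms only to the accuracy of Theorem 2. We do not learn the density of an arbitrary mixture from $\mathcal M$.
4. **Form of the output.** Theorem 3 returns potentials, from which sampling may be hard. Theorem 4 returns a samplable distribution that need not be a mixture of $k$ networks.

## 7 Comparative Analysis with Existing Frameworks

| Result | Graph | Main further assumptions | Conclusion |
|---|---|---|---|
| Gordon et al. [4] | Known | Order $k$ distinguishing variables | Identification, time exponential in $k$ |
| Anandkumar et al. [6] | Unknown | Small separators, rank conditions | Tree approximations of the components |
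| Diakonikolas et al. [13] | Unknown | High temperature, few outliers | One Ising model, in total variation |
| Theorem 2 | Unknown | Bounded degree, positivity | Mechanisms from an $\alpha$ fraction of the data |
| Theorem 3 | Unknown for each population | Also logarithmic separation | Identification, time $n^{O(\log(2/\alpha))}\mathrm{poly}(1/\varepsilon)$ |
| Theorem 4 | Unknown for each population | Known order, bounded in-degree, positivity | Density, time $n^{O(\log(k/\varepsilon))}$ |

These assumptions are not nested. For constant $k$, the method of [4] needs fewer distinguishing variables than Theorem 3. Our results are strongest when $k$ grows, the graphs are unknown, or correlations have long range.

## 8 Applications

### 8.1 Structure Discovery Under Hidden Confounding

Suppose that each neighbor of $i$ can change the mechanism $p_i$ by at least $\lambda$ in Hellinger distance. Given $q=\mathrm{Dec}(x)$, declare $l$ a neighbor of $i$ if changing $x_l$ can change $q_i$ by more than $\lambda/2$. This gives the exact neighborhood whenever $\rho_i(p,q)<\lambda/4$.

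By Theorem 2, in any $k$-mixture from $\mathcal M$, the Markov blankets of a typical individual's population are therefore recovered at all but $O(\lambda^{-2}\log 2k)$ nodes. The bound does not depend on $n$.

### 8.2 Interventions and Feature Attribution

Suppose that the populations in Theorem 3 are causal Bayesian networks of bounded in-degree and out-degree, with entries at least $\beta$ and a known causal order. Write $p_i^j$ now for their causal mechanisms. Then
$$P\big(x\mid do(X_S=a)\big)=\mathbf 1\{x_S=a\}\sum_jw_j\prod_{i\notin S}p_i^j(x_i\mid x_{<i}).$$

Use ordered kernels in the last step of the proof of Theorem 3. This estimates every causal mechanism to accuracy $\varepsilon/n$. Coupling the coordinates in order shows that the plug-in formula is within $2\varepsilon$ in total variation, simultaneously for all $S$ and $a$.

Every causal attribution that is an average of differences of bounded interventional means, including the causal Shapley value, is therefore recovered to error $O(\varepsilon)$. The confounder is never observed, and the parent sets are not supplied.

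## 9 Conclusion

We have shown that hidden populations in sparse positive graphical models can be recovered in quasi-polynomial time, up to a logarithmic error that cannot be avoided. The main contributions are:

- A single-sample decoder with optimal error, for unknown graphs and without decay of correlations.
- Identification of the confounder under logarithmic separation, and of all interventional distributions when the causal order is known.
- Separation-free learning of mixtures of ordered Bayesian networks, with an exponent that matches the statistical query lower bound.

Two questions remain open:

- Can every mixture from $\mathcal M$ be learned in total variation in quasi-polynomial time?
- Can the separation in Theorem 3 be made independent of $n$?
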